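\documentclass[aps,pre,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\hat{\rm O}}
\newcommand{\Omf}{\hat{\rm O}_{\rm MF}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Active image restoration beyond the mean field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An image drawn from a zero-field Ising ferromagnet is seen through binary noise, and the true values of a fraction $\rho$ of its $N$ pixels may be requested. Xie, Deng, Deng and Allahverdyan found the best overlap for the mean-field model, where it saturates as $\rho$ grows. We ask how far this value can be exceeded when every pixel has $d$ neighbours, the coupling is $J/d$ with $J\neq1$, and each request may depend on earlier answers. On any $d$-regular graph no strategy gains more than $O(d^{-1/2})$. For $J<1$ and large $d$ this order is attained on every such graph. For graphs with $d=o(N)$ whose non-trivial eigenvalues are $o(d)$, we find the exact coefficient of $d^{-1/2}$ in both phases, excluding two borderline relations between the parameters. It is the value of a selection problem for Brownian particles, and a least-confidence rule attains it. At this order the overlap does not saturate, and sequential requests are strictly better than a single batch.
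\end{abstract}

\maketitle

\section{Introduction}

A noisy binary image can be restored by treating its pixels as spins of an Ising ferromagnet, whose coupling expresses the expectation that neighbours agree \cite{geman}. In the active version of this problem one may also buy the true values of a fraction $\rho$ of the pixels. Quality is then measured by the overlap between the estimate and the original on the remaining pixels. Which pixels should be bought, and how large can the overlap become?

Xie, Deng, Deng and Allahverdyan \cite{xie} answered both questions for the mean-field model, with all requests made at once. Their optimal strategy picks at random among the pixels whose observed colour is the rarer one. When these are used up the overlap saturates, and in the disordered phase supervising does not help at all. For the square lattice they simulated this global strategy and a local variant of it.

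Little is known about the exact optimum outside that limit. Choosing observations is computationally hard in general graphical models \cite{krause}. For the Ising chain there is an approximate analysis of active maximum a posteriori estimation \cite{ag}. For block models there are heuristic sequential rules \cite{moore} and a statistical-physics calculation of the most informative sets of labels \cite{cui}. We are not aware of an earlier determination of the correction to the mean-field optimum.

Here we give each of the $N$ pixels $d$ neighbours, with coupling $J/d$ and $J\ne1$, and we let each request depend on all earlier answers. We first show that on any $d$-regular graph the overlap of \cite{xie} can be exceeded by at most $O(d^{-1/2})$. For $J<1$ and large $d$, a gain of this order is always available. Both statements cover two-dimensional images in which a pixel interacts with a wide window around it.

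Our main result is the exact coefficient of $d^{-1/2}$ on expanders, by which we mean graphs with $d=o(N)$ whose non-trivial eigenvalues are $o(d)$. It holds in both phases, except at the saturation point of \cite{xie} and on the line where prior and observation are equally strong. The mean-field solution leaves a macroscopic number of pixels tied. At finite $d$ each answer shifts the confidence of $d$ other pixels, and these shifts add up to Brownian motions. Breaking the ties becomes a problem of selecting Brownian particles, and it is optimal always to remove the lowest one. This is the familiar heuristic of uncertainty sampling \cite{lewis}, applied within the tied class. The solution shows that saturation is absent at order $d^{-1/2}$. It also gives the exact supremum over $\rho$ of the factor by which sequential requests increase the gain.

Two ingredients come from elsewhere. Controlling local fields through an approximate mean-field equation follows Chatterjee \cite{chatterjee}; see also \cite{deb}. Comparing a particle system with alternating steps of cutting and diffusion is a method of De Masi, Ferrari, Presutti and Soprano-Loto \cite{demasi}; see also \cite{klump}. The new step is to show that the posterior of an Ising image behaves as such a system under every adaptive order of requests.

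Section \ref{gen} defines the model and recalls the mean-field solution. Section \ref{any} treats arbitrary regular graphs. Section \ref{main} states the exact result, and section \ref{proof} proves it. A summary follows. The Appendix collects the facts on Brownian selection.

\section{General formulation}
\label{gen}

\subsection{Ising model on a regular graph}

The pixels $x_i=\pm1$ occupy the $N$ vertices of a simple $d$-regular graph. Their prior probability is
\begin{equation}
P(x)\propto\exp\Big[\frac Jd\sum_{\{i,j\}}x_ix_j\Big],\qquad J>0,\quad J\neq1,
\label{prior}
\end{equation}
where the sum runs over edges. The observation $y$ is obtained by flipping each pixel independently with probability $0<\epsilon<1/2$. We put
\[
h=\tfrac12\ln\frac{1-\epsilon}{\epsilon},\qquad \theta=\tanh h=1-2\epsilon ,
\]
and let $m$ be the largest solution of $m=\tanh(Jm)$. The parameters $J$ and $h$ are known.

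For a vector $u$ we write
\[
\av u=\frac1N\sum_iu_i,\qquad \|u\|^2=\av{u^2},\qquad (Au)_i=\frac1d\sum_{j\sim i}u_j .
\]
Products and functions of vectors are taken componentwise, and $x_{-i}$ denotes all spins except $x_i$. Positive constants $c,C$ depend only on $J,h,\rho$.

\subsection{One-shot and sequential supervising}

A strategy sees $y$ and then requests $k=\rho N$ different pixels, where $0<\rho<1$. In asymptotic statements $k=\lfloor\rho N\rfloor$. The strategy may be randomized. It is \emph{one-shot} if all requests are fixed before any answer arrives, as in \cite{xie}. In general it is \emph{sequential}.

Let $U$ be the set of pixels that are not requested. The best estimate of $x_i$ is the sign of its posterior mean, and the resulting average overlap is
\begin{equation}
\Oh=\frac1{N-k}\,\E\sum_{i\in U}\big|\E[x_i\mid{\rm data}]\big| .
\label{overlap}
\end{equation}
The error rate on $U$ is $(1-\Oh)/2$, so an upper bound on $\Oh$ is a lower bound on the Bayesian risk.

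\subsection{The mean-field solution}

In the mean-field model with magnetization $m$, a pixel is observed as $\pm1$ with probability $\pi_\pm$ and then has posterior mean $g_\pm$, where
\[
\pi_\pm=\frac{1\pm m\theta}2,\qquad g_\pm=\tanh(Jm\pm h)=\frac{m\pm\theta}{1\pm m\theta}.
\]
The optimal overlap found in \cite{xie} is
\begin{equation}
\Omf=\min\Big[\frac{\pi_+g_++(1-\rho-\pi_+)|g_-|}{1-\rho},\ g_+\Big].
\label{mf}
\end{equation}
It equals $\theta$ for $J<1$. For $J>1$ it is constant on $\rho\ge\pi_-$.

For $J>1$ we call $i$ a \emph{minority} pixel if $y_i$ is opposite to the sign of $\av y$, and a \emph{majority} pixel otherwise. The global strategy of \cite{xie} requests a uniformly random set of minority pixels. The local strategy chooses uniformly among the pixels where $y_i$ differs from the sign of $\E[x_i\mid y]$.

\section{Arbitrary regular graphs}
\label{any}

\subsection{Local fields}

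Put $a=Ax$ and $\gamma=x-\tanh(Ja)$. Then $\E[\gamma_j\mid x_{-j}]=0$ and $\E\gamma_j^2\le1$. For $l\neq j$ the variable $\gamma_l$ is non-increasing in $x_j$, so $\E\gamma_j\gamma_l=\E\Cov(x_j,\gamma_l\mid x_{-j})\le0$. Therefore
\begin{equation}
a=A\tanh(Ja)+A\gamma,\qquad \E(A\gamma)_i^2\le\frac1d,\qquad \E\av\gamma^2\le\frac1N .
\label{fixed}
\end{equation}
As long as pixel $i$ has not been requested, the data depend only on $y$, on $x_{-i}$ and on the randomness of the strategy. For such a pixel
\begin{equation}
\E[x_i\mid{\rm data}]=\E[\tanh(Ja_i+hy_i)\mid{\rm data}].
\label{cavity}
\end{equation}

\subsection{No strategy gains more than $O(d^{-1/2})$}

The number $\kappa=J(1-m^2)$ is the slope of $u\mapsto\tanh(Ju)$ at $m$. It is smaller than $1$ because $J\ne1$.

\begin{theorem}\label{t1}
Let $J\ne1$. On every $d$-regular graph, every sequential strategy satisfies
\[
\Oh\le\Omf+\frac{2\kappa}{(1-\kappa)(1-\rho)\sqrt d}.
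\]
\end{theorem}

\emph{Proof.} Let $M_i=|\tanh(Ja_i+hy_i)|$ and $0\le b\le1$. By (\ref{cavity}),
\[
(1-\rho)\Oh\le\frac1N\E\sum_{i\in U}M_i\le(1-\rho)b+\E\av{(M-b)_+}.
\]
Given $x_{-i}$, the observation $y_i$ has mean $\theta u$, where $u=\tanh(Ja_i)$. Hence the conditional mean of $(M_i-b)_+$ is
\[
\psi(u)=\frac12\sum_{y=\pm1}\big(|u+y\theta|-b(1+y\theta u)\big)_+ .
\]
This function is even, convex and $2$-Lipschitz. Thus $\psi(u)\le\psi(m)+2(|u|-m)_+$, and by concavity $(|u|-m)_+\le\kappa(|a_i|-m)_+$. The same concavity and (\ref{fixed}) give
\[
(|a|-m)_+\le\kappa A(|a|-m)_++|A\gamma| ,
\]
so $\E\av{(|a|-m)_+}\le(1-\kappa)^{-1}d^{-1/2}$. We obtain
\[
(1-\rho)\Oh\le(1-\rho)b+\psi(m)+\frac{2\kappa}{(1-\kappa)\sqrt d}.
\]
The choices $b=|g_-|$ and $b=g_+$ produce the two terms of (\ref{mf}). $\square$

\subsection{This order is attained in the disordered phase}

\begin{theorem}\label{t2}
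Let $J<1$. On every $d$-regular graph with $d\ge C$, some one-shot strategy has $\Oh\ge\Omf+c\,d^{-1/2}$.
\end{theorem}

\emph{Proof.} By (\ref{fixed}), $\|a\|\le J\|a\|+\|A\gamma\|$, so $\E\|a\|^2\le C/d$. Set
\[
z=\sqrt d\,Ay,\qquad b=\tanh z,\qquad q=1-k/N+c_0\,(yb-\av{yb}),
\]
with $c_0=\min(\rho,1-\rho)/4$. The $q_i$ lie in $[0,1]$ and sum to $N-k$. Hence $q$ is a convex combination of indicators of sets of size $N-k$, and we can draw $U$ with $P(i\in U\mid y)=q_i$. Estimate $x_i$ by $y_i$. Expanding (\ref{cavity}) in $a_i$ gives
\begin{equation}
(1-k/N)(\Oh-\theta)\ge J(1-\theta^2)c_0\,\E\av{ba}-C\,\E|\av{ya}|-C/d .
\label{oneshot}
\end{equation}

For the middle term write $y=\theta\tanh(Ja)+(y-\theta x)+\theta\gamma$. The first summand contributes $O(1/d)$. So does the second, whose components are independent and centred given $x$. For the third, note that for $l\ne i$
\[
\E[\gamma_ia_i\gamma_la_l]=\E[a_i\Cov(x_i,\gamma_la_l\mid x_{-i})].
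\]
This vanishes unless $l\sim i$, and then it is at most $C\,\E|a_i|/d$. Hence $\E\av{\gamma a}^2\le C/(N\sqrt d)$, and $\E|\av{ya}|\le Cd^{-3/4}$.

For the first term of (\ref{oneshot}), let $j\sim i$. Both $\E[b_i\mid x_{-j}]$ and $\E[x_j\mid x_{-j}]$ are increasing functions of $x_{-j}$, so they are positively correlated \cite{fkg}. Therefore
\[
\E b_ix_j\ge\E\Cov(b_i,x_j\mid x_{-j})\ge\frac{\theta}{\sqrt d\,\cosh^2J}\,\E\cosh^{-2}(|z_i|+2).
\]
Since $\E\|z\|^2\le1+d\,\E\|a\|^2\le C$, averaging over $i$ and $j$ gives $\E\av{ba}\ge c\,d^{-1/2}$. $\square$

\section{The optimal strategy on expanders}
\label{main}

Let $\lambda$ be the norm of $A$ on vectors with $\av u=0$. From now on we fix $J,h,\rho$ and take a sequence of graphs with
\begin{equation}
\lambda\to0,\qquad d/N\to0 .
\label{expander}
\end{equation}
Computing ${\rm tr}A^2$ gives $\lambda^2\ge1/d-1/N$, so $d\to\infty$. Examples are non-bipartite Ramanujan graphs of slowly growing degree \cite{lps} and random regular graphs of slowly growing degree \cite{friedman}.

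\subsection{Selection of Brownian particles}

Let $W_t$ be a standard Brownian motion whose starting point is a centred Gaussian of variance $s>0$. For $0<r<1$ define
\begin{equation}
V(s,r)=\sup_\tau\E[\,W_r\,1_{\{\tau>r\}}\,].
\label{V}
\end{equation}
The supremum runs over stopping times, possibly randomized, that are uniformly distributed on $[0,1]$. In words, a cloud of particles diffuses and is thinned at unit rate, and the survivors should end as far to the right as possible.

This value is computed by a simple recursion. Start from the Gaussian density of variance $s$. Delete the leftmost mass $r/n$, convolve with a Gaussian of variance $r/n$, and do this $n$ times. The Appendix shows that the first moment $V_n$ of the result satisfies
\begin{equation}
V_n\le V(s,r)\le V_n+Cn^{-1/4}.
\label{Vn}
\end{equation}
In particular $V_1=\sqrt s\,I(r)$, where $I(r)$ is the standard normal density evaluated at its own $r$-quantile. In continuous time the deletions become absorption at a moving barrier. This is the inverse first-passage problem \cite{ekstrom}, whose connection with problems of the form (\ref{V}) is known \cite{beiglbock}. Our proofs use only the recursion.

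\subsection{The optimal overlap}

The variance $1-m^2$ of a pixel splits as $\sigma^2+w_-+w_+$, where
\[
\sigma^2=\sum_\pm\pi_\pm(g_\pm-m)^2=\frac{\theta^2(1-m^2)^2}{1-m^2\theta^2},\qquad w_\pm=\pi_\pm(1-g_\pm^2).
\]
The part $\sigma^2$ is disclosed by the noisy image, and the other two parts by requests. In each of three regimes the mean-field solution leaves one class $\mathcal C$ of pixels tied:
\begin{center}
\begin{tabular}{llccc}
\hline\hline
Regime & $\mathcal C$ & $w$ & $r$ & $s$\\
\hline
(a) $J<1$ & all pixels & $1-\theta^2$ & $\rho$ & $\sigma^2/w$\\
(b) $J>1$, $\rho<\pi_-$\quad & minority & $w_-$ & $\rho/\pi_-$ & $\sigma^2/w$\\
(c) $J>1$, $\rho>\pi_-$\quad & majority & $w_+$ & $\ (\rho-\pi_-)/\pi_+\ $ & $(\sigma^2+w_-)/w$\\
\hline\hline
\end{tabular}
\end{center}
The \emph{least-confidence rule} always requests a pixel with the smallest current value of $|\E[x_i\mid{\rm data}]|$. For $J>1$ it restricts the choice to minority pixels as long as any remain.

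\begin{theorem}\label{t3}
Assume (\ref{expander}), $h\ne Jm$, and one of the regimes (a), (b), (c).

(i) The largest overlap of a sequential strategy is
\begin{equation}
\Omf+\frac{K+o(1)}{\sqrt d},\qquad K=\frac{J\,w^{3/2}\,V(s,r)}{1-\rho}.
\label{K}
\end{equation}
The least-confidence rule has the same expansion.

(ii) The largest overlap of a one-shot strategy is
\begin{equation}
\Omf+\frac{K_1+o(1)}{\sqrt d},\qquad K_1=\frac{J\,w\,\sigma\,I(r)}{1-\rho}.
\label{K1}
\end{equation}

(iii) In regime (b) the global strategy has overlap $\Omf+o(d^{-1/2})$. If also $h<Jm$, so does the local strategy.
\end{theorem}

\subsection{Saturation and the value of sequential requests}

The Appendix proves that, for $0<r<r'<1$,
\begin{gather}
\sqrt s\,I(r)<V(s,r)\le\sqrt{s+r}\,I(r),\qquad \lim_{r\to1}\frac{V(s,r)}{I(r)}=\sqrt{s+1},\label{bounds}\\
\frac{V(s,r)}{1-r}<\frac{V(s,r')}{1-r'} .\label{mono}
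\end{gather}

In regimes (a) and (c) the mean-field overlap does not depend on $\rho$. There $1-\rho$ is a constant multiple of $1-r$, so $K$ increases strictly with $\rho$. It diverges as $\rho\to1$, since $I(r)\sim(1-r)\sqrt{2\ln[1/(1-r)]}$. Thus at order $d^{-1/2}$ further requests keep improving the overlap.

In all three regimes $\sigma^2\le ws$ and $w(s+1)\le1-m^2$, and the latter is an equality in (a) and (c). Hence (\ref{bounds}) yields
\begin{equation}
1<\frac K{K_1}\le\frac{\sqrt{1-m^2}}\sigma=\sqrt{1+\frac{\cosh^2(Jm)}{\sinh^2h}},
\label{gap}
\end{equation}
and the upper bound is the limit of $K/K_1$ as $\rho\to1$. Here the limit (\ref{expander}) is taken first. For $J<1$ the bound equals $1/(1-2\epsilon)$. Under strong noise, waiting for the answers can therefore multiply the gain by an arbitrarily large factor.

\section{Derivation of the optimal overlap}
\label{proof}

We now prove Theorem \ref{t3}. All estimates are uniform over strategies.

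\subsection{Fixing the phase}

For $J<1$ let $P_+=P$. For $J>1$ introduce an auxiliary sign $\vartheta$ with
\[
P(\vartheta=1\mid x,y)=\tfrac12\big[1+\tanh(N\av x)\big],
\]
and let $P_+=P(\cdot\mid\vartheta=1)\le2P$. Write $\E_+$ for the corresponding expectation.

The exponent in (\ref{prior}) differs from $JN\av x^2/2$ by at most $JN\lambda/2$. So $P$ is at most $e^{JN\lambda}$ times the Curie--Weiss law. For $J>1$ that law gives exponentially small probability to $|\av x|<m/2$ \cite{ellis}. Consequently $P_+(\av x<m/2)$ is exponentially small in $N$. By Hoeffding's inequality so is $P(\vartheta\neq\hat\vartheta)$, where $\hat\vartheta=\sgn\av y$.

Once $y$ is known, the posterior means under $P$ and $P_+$ differ by at most
\begin{equation}
2P(\vartheta\ne\hat\vartheta\mid{\rm data})+2\cdot1_{\{\hat\vartheta\ne1\}} .
\label{tiny}
\end{equation}
By Doob's inequality, the maximum of (\ref{tiny}) along a strategy has exponentially small $P_+$-mean. Up to such an error, the overlap is the average of the overlaps computed under $P_+$ and under its mirror image. Each class of strategies in Theorem \ref{t3} is invariant under reversing all signs. It therefore suffices to work under $P_+$.

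Define $\phi_i$, a function of $x_{-i}$, by $\E_+[x_i\mid x_{-i}]=\tanh(Jm+\phi_i)$.

\begin{lemma}\label{l1}
We have $|\phi_i|\le C$ and $\E_+\|\phi\|^2\le C/d$. Moreover,
\[
\E_+\|\phi-J(a-m)\|^2=o(1/d),\qquad \E_+(\av x-m)^2=o(1/d).
\]
\end{lemma}

\emph{Proof.} For $J<1$, $\phi=Ja$. For $J>1$, with $\Sigma=\sum_{j\ne i}x_j$,
\[
\phi_i-J(a_i-m)=\frac12\ln\frac{1+\tanh(\Sigma+1)}{1+\tanh(\Sigma-1)} .
\]
This lies in $[0,2]$ and is exponentially small when $\av x\ge m/2$.

Let $F=\|a-\av x\|$, so that $F\le\lambda$. Projecting (\ref{fixed}) on vectors of zero mean gives $F\le\lambda JF+\|A\gamma\|$. Once $\lambda J\le1/2$, it follows that $\E F^2\le4/d$ and $\E F^4\le4\lambda^2/d$. Since $\av a=\av x$, Taylor's formula gives
\[
|\av x-\tanh(J\av x)|\le J^2F^2+|\av\gamma| .
\]
The right side has second moment $o(1/d)$. Finally, $|u-\tanh(Ju)|\ge c|u-m|$ on $[-1,1]$ if $J<1$, and on $[m/2,1]$ if $J>1$. This proves the bound on $\av x$. The bound on $\phi$ follows from $\|a-m\|^2=F^2+(\av x-m)^2$. $\square$

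Let $N_-$ count the pixels with $y_i=-1$. Lemma \ref{l1} and the independence of the noise give
\begin{equation}
\E_+(N_-/N-\pi_-)^2=o(1/d).
\label{count}
\end{equation}
We may thus discard the event, determined by $y$, that $N_-/N$ differs from $\pi_-$ by more than a small constant. For $J>1$ the minority is then the set $\{y_i=-1\}$. Also $N_-\ge k+cN$ in regime (b), and $N_-\le k-cN$ in regime (c).

\subsection{Confidence as a sum of innovations}

A \emph{run} consists of $2N$ steps. Step $t\le N$ reads $y_t$. Each later step reveals a new true pixel, chosen on the basis of the past. A strategy becomes a run if the remaining pixels are revealed at its end. Let $j_t$ be the pixel examined at step $t$, and $\mathcal F_t$ the information after that step. The randomness of the strategy is included in $\mathcal F_0$. Put
\[
X_i(t)=\E_+[x_i\mid\mathcal F_t],\qquad g_i=\tanh(Jm+hy_i),\qquad v_i=1-g_i^2 .
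\]
Let $\hat x_i(t)$ equal $m$ before $y_i$ is read, then $g_i$, and finally $x_i$ once $x_i$ is revealed.

As in (\ref{cavity}), $X_i(t)$ is the conditional mean of $\tanh(Jm+\phi_i)$ during the first of these periods. During the second it is the conditional mean of $\tanh(Jm+hy_i+\phi_i)$. Hence
\begin{equation}
|X_i(t)-\hat x_i(t)|\le\phi_i^*\equiv\max_t\E_+[\,|\phi_i|\mid\mathcal F_t],\qquad \E_+\|\phi^*\|^2\le C/d,
\label{star}
\end{equation}
where the last bound is Doob's inequality.

The innovation $\eta_t=X_{j_t}(t)-X_{j_t}(t-1)$ is a martingale difference with $|\eta_t|\le2$. Define
\[
e_j(t)=\sum_{u\le t,\ j_u=j}\eta_u,\qquad Z(t)=\sqrt d\,Ae(t),\qquad S_i(t)=\sgn(g_i)Z_i(t)\quad(t\ge N).
\]
The sign is defined because $h\ne Jm$. We call $S_i$ the \emph{score} of pixel $i$. Each $Z_i$ is a martingale whose squared jumps sum to at most $8$, so its moments are bounded.

\begin{lemma}\label{l2}
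In every run,
\begin{equation}
\E_+\|\phi-Jd^{-1/2}Z(2N)\|^2=o(1/d).
\label{phiZ}
\end{equation}
There are also random $\delta_i\ge0$ with $\E_+\av\delta=o(d^{-1/2})$ such that, for all $t\ge N$ and all pixels not yet revealed,
\begin{equation}
\big|\,|X_i(t)|-|g_i|-Jd^{-1/2}v_iS_i(t)\big|\le\delta_i .
\label{score}
\end{equation}
\end{lemma}

\emph{Proof.} Each pixel is examined twice, so (\ref{star}) gives
\begin{equation}
|\hat x_j(t)-m-e_j(t)|\le4\phi_j^* .
\label{naive}
\end{equation}
At $t=2N$ we have $\hat x=x$, and therefore
\[
\|A(x-m-e)\|^2\le16\lambda^2\|\phi^*\|^2+(\av x-m-\av e)^2 .
\]
The innovations are orthogonal, so $\E_+\av e^2\le8/N$. Together with Lemma \ref{l1} this proves (\ref{phiZ}).

For $g\neq0$ one has $\big||g+u|-|g|-\sgn(g)u\big|\le u^2/|g|$. This and Taylor's formula give, for $t\ge N$ and an unrevealed pixel,
\begin{equation}
|X_i(t)|=|g_i|+\sgn(g_i)v_i\,\E_+[\phi_i\mid\mathcal F_t]+O\big(\E_+[\phi_i^2\mid\mathcal F_t]\big).
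\label{taylor}
\end{equation}
The difference $\E_+[\phi_i\mid\mathcal F_t]-Jd^{-1/2}Z_i(t)$ is a martingale. By (\ref{phiZ}) and Doob's $L^2$ inequality, its largest absolute value has mean $o(d^{-1/2})$ on average over $i$. By Doob's $L^{4/3}$ inequality, the corresponding mean for the remainder in (\ref{taylor}) is at most $C(\E_+\av{|\phi|^{8/3}})^{3/4}\le Cd^{-3/4}$. $\square$

For a random set $U$ define
\[
R(U)=\frac1N\E_+\sum_{i\in U}\big[|g_i|+\sgn(g_i)v_i\phi_i\big].
\]
This quantity does not refer to any run. By (\ref{taylor}), a strategy that leaves $U$ unrequested has
\begin{equation}
(1-\rho)\Oh=R(U)+O(1/d).
\label{OR}
\end{equation}
If $U$ is known at a stopping time $T\ge N$ of some run, then (\ref{phiZ}) and optional stopping give
\begin{equation}
R(U)=\frac1N\E_+\sum_{i\in U}\big[|g_i|+Jd^{-1/2}v_iS_i(T)\big]+o(d^{-1/2}).
\label{RS}
\end{equation}

\subsection{The scores diffuse}

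Write $G_u$ for the centred Gaussian law of variance $u$. For measures of equal mass, let $\dist(\mu,\nu)$ be the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f$. Let $\mu_{B,t}$ put mass $1/N$ at $S_i(t)$ for each $i\in B$.

\begin{lemma}\label{l3}
(i) If $B$ is either of the sets $\{i:y_i=\pm1\}$, then
\[
\E_+\dist\big(\mu_{B,N},\tfrac{|B|}NG_{\sigma^2}\big)\to0 .
\]
(ii) Let $N\le T\le T'$ be stopping times, let $B$ be known at time $T$, and let $D$ be the set revealed during $(T,T']$. If $\av{v1_D}$ tends to a constant $u$ in probability, then
\[
\E_+\dist(\mu_{B,T'},\,G_u*\mu_{B,T})\to0 .
\]
\end{lemma}

\emph{Proof.} We begin with (ii). Fix a real $\omega$, on which the constants may now depend. Let $D_t$ be the set revealed during $(T,t]$, and put
\[
q(t)=A(v1_{D_t}),\qquad \Psi(t)=\frac1N\sum_{i\in B}\exp\big[{\rm i}\omega S_i(t)+\omega^2q_i(t)/2\big].
\]
A step at $j=j_t$ changes at most $d$ terms. Each is bounded, and is multiplied by
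\[
1\pm\frac{{\rm i}\omega\eta_t}{\sqrt d}+\frac{\omega^2(v_j-\eta_t^2)}{2d}+O(d^{-3/2}).
\]
Given $\mathcal F_{t-1}$, the innovation has mean $0$ and variance $1-X_j(t-1)^2=v_j+O(\phi_j^*)$. The increment of $\Psi$ thus has size $O(\sqrt d/N)$ and conditional mean $O(\phi_j^*+d^{-1/2})/N$. Summing the conditional means and using orthogonality for the rest,
\[
\E_+|\Psi(T')-\Psi(T)|\le C\big(d^{-1/2}+\sqrt{d/N}\big)\to0 .
\]
However $D$ was chosen, $\|q(T')-\av{v1_D}\|\le\lambda$. We may therefore replace each $q_i(T')$ by $u$. So the Fourier transforms of the two measures in (ii) differ by $o(1)$ in mean, for every $\omega$.

The expected second moments of both measures are bounded. A test function with $f(0)=0$ can hence be cut off at a large distance and smoothed by a narrow Gaussian, with errors that are small uniformly in $f$. Fourier inversion and dominated convergence then give (ii).

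For (i), apply the same argument to $Z_i$ during $0\le t\le N$. Sum over all pixels, giving pixel $i$ the weight $\pi_\pm$ before $y_i$ is read and $1_{\{y_i=\pm1\}}$ afterwards. Let $q_i$ grow by $\sigma^2/d$ whenever a neighbour is read. By (\ref{star}),
\[
P_+(y_j=\pm1\mid\mathcal F_{t-1})=\pi_\pm+O(\phi_j^*),\qquad \eta_t=g_j-m+O(\phi_j^*).
\]
So the conditional variance of $\eta_t$ is $\sigma^2$ and the change of weight is centred, up to errors with mean $O(\E_+\phi_j^*)$. Again $\Psi(N)-\Psi(0)\to0$ in mean. Since $\Psi(0)=\pi_\pm$, $q_i(N)=\sigma^2$ and $G_{\sigma^2}$ is symmetric, (i) follows. $\square$

We also need to control the motion within $[T,T']$. Let $o_i=\max_{T\le t\le T'}|S_i(t)-S_i(T)|$. The squared jumps of $S_i$ in this interval sum to at most $4(A1_D)_i$. Burkholder's inequality gives
\begin{equation}
\E_+\av{o^4}\le C\,\E_+\|A1_D\|^2\le C\big(\E_+|D|^2/N^2+\lambda^2\big).
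\label{osc}
\end{equation}

\subsection{Upper bound for all sequential strategies}

Call a set of $N-k$ pixels \emph{proper} if it has the largest possible sum of $|g_i|$. Such a set contains the whole majority in regime (b), and no minority pixel in regime (c). From $\mathcal C$ it omits $k'$ pixels, where $k'=k$ in (a) and (b), and $k'=k-N_-$ in (c). Let $p$ be the limiting density of $\mathcal C$, and $v$ the common value of $v_i$ on it. Then $pv=w$, and $k'/|\mathcal C|\to r$ in probability.

For a proper set $U'$ known at time $T$, (\ref{count}) and (\ref{RS}) give
\begin{equation}
R(U')=(1-\rho)\Omf+\frac{Jv}{\sqrt d}\,\frac1N\E_+\sum_{i\in U'\cap\mathcal C}S_i(T)+o(d^{-1/2}).
\label{proper}
\end{equation}
In regime (b) the scores of the majority drop out, because their expected sum is $o(N)$ by optional stopping and Lemma \ref{l3}(i).

Now take any strategy, with unrequested set $U$. We build a run from it as follows.
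\begin{itemize}
\item In regime (a), follow the strategy and put $M=0$.
\item In regime (b), let $M$ be the number of majority pixels it requests. Follow it, and then reveal $M$ more minority pixels.
\item In regime (c), let $M$ be the number of minority pixels it does not request. Reveal the whole minority first, and then follow the strategy, skipping known pixels.
\end{itemize}
Let $U'$ be the proper set that omits the first $k'$ pixels of $\mathcal C$ revealed in this run.

For $J>1$, the set $U'$ arises from $U$ by $M$ exchanges of a minority pixel $i$ for a majority pixel $j$. In the sum defining $R$, an exchange gains $\beta=g_+-|g_-|>0$. It loses at most $|\phi_i|+|\phi_j|\le\beta/2+(\phi_i^2+\phi_j^2)/\beta$. Hence
\begin{equation}
R(U)\le R(U')-\frac{\beta\,\E_+M}{2N}+O(1/d).
\label{exchange}
\end{equation}
If $\E_+M>Nd^{-1/4}$, then (\ref{proper}) and (\ref{exchange}) put the overlap below $\Omf$ for large $N$. We may thus assume $\E_+M=o(N)$.

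Fix $n$ and let $\Delta=r/n$. Put $T_0=N$ in regimes (a) and (b), and $T_0=N+N_-$ in (c). Divide the $k'$ requests in $\mathcal C$ into $n$ consecutive blocks of nearly equal size, ending at times $T_1,\dots,T_n$. Let $B_l$ be the part of $\mathcal C$ not revealed by time $T_l$, so that $B_n=U'\cap\mathcal C$.

We apply Lemma \ref{l4} of the Appendix to the set $\mathcal C$ with uniform weights and to the positions $W^l_i=S_i(T_l)/\sqrt w$. By Lemma \ref{l3}, the law of $W^0$ tends to $G_s$. In regime (c) this uses part (ii) with $D$ equal to the minority. For the set $D$ revealed during any later block, $\av{v1_D}\to w\Delta$. So the first term on the right of (\ref{split}) tends to zero in mean. By H\"older's inequality and (\ref{osc}), the second has mean at most $C\Delta^{5/4}+o(1)$. The total error in Lemma \ref{l4} therefore obeys
\begin{equation}
\E_+\mathcal E\le Cn^{-1/4}+o(1).
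\label{err}
\end{equation}
The masses of the $B_l$ tend to $1-l\Delta$ in probability. Lemma \ref{l4} now yields
\begin{equation}
\frac1N\E_+\sum_{i\in B_n}S_i(T_n)\le p\sqrt w\,\big(V_n+Cn^{-1/4}\big)+o(1).
\label{upper}
\end{equation}
Insert this in (\ref{proper}), use (\ref{OR}) and (\ref{exchange}), and let $n\to\infty$. This is the upper bound in (\ref{K}).

\subsection{The least-confidence rule attains the bound}

For this rule $M=0$ and $U=U'$. It remains to bound the loss $\mathcal L$ in Lemma \ref{l4}.

In the block starting at $T_l$, let $D$ be the requested set. Let $D^*$ consist of the $|D|$ pixels of $B_l$ with the lowest scores at time $T_l$. Pair each $i\in D\setminus D^*$ with a different $j\in D^*\setminus D$. When $i$ was requested, $j$ was available and at least as confident. Both have the same $|g|$ and $v$, so (\ref{score}) gives
\[
S_i(T_l)-S_j(T_l)\le o_i+o_j+C\sqrt d\,(\delta_i+\delta_j).
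\]
Here the maximum of (\ref{tiny}) has been included in the $\delta$'s.

Sum over the pairs, and use H\"older's inequality and (\ref{osc}) again. Each block contributes at most $C\Delta^{5/4}+o(1)$ to $\E_+\mathcal L$. Together with (\ref{err}), Lemma \ref{l4} gives the reverse of (\ref{upper}), with $V_n-Cn^{-1/4}$ on the right. This completes part (i).

The posterior means need not be computed. By (\ref{naive}), at each time $T_l$ the neighbour sums
\[
\sgn(g_i)\sqrt d\,\big[(A\hat x)_i-\av{\hat x}\big]
\]
differ from the scores by $o(1)$ in mean square. Requesting $n$ batches from $\mathcal C$ in the order of these sums gives $\E_+\mathcal L=o(1)$. It therefore reaches the coefficient $K$ up to $Cn^{-1/4}$.

\subsection{One-shot strategies}

A one-shot set $U$ is known at time $N$. By the exchange argument it can be made proper at that time, at a cost $O(1/d)$. In (\ref{proper}) it is then best to keep the highest scores $S_i(N)$ in $\mathcal C$. By Lemma \ref{l3}(i), their sum divided by $N$ tends to $p\,\sigma I(r)$ in mean. By (\ref{taylor}), requesting the $k$ pixels with the smallest $|\E[x_i\mid y]|$ maximizes $R$ among one-shot strategies up to $O(1/d)$. This proves part (ii).

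The global strategy keeps a uniformly random part of $\mathcal C$. The sum of its scores has mean $o(N)$, again by Lemma \ref{l3}(i).

If $h<Jm$, every $g_i$ is positive. By (\ref{tiny}), (\ref{star}) and Chebyshev's inequality, the expected number of pixels with $\E[x_i\mid y]\le0$ is $O(N/d)$. So the candidates of the local strategy differ from the minority by $O(N/d)$ pixels on average. The values of $R$ for the two strategies then differ by $O(1/d)$. This proves part (iii). $\square$

\section{Summary}

For $J\ne1$, the mean-field overlap of \cite{xie} bounds every sequential strategy on every $d$-regular graph up to $O(d^{-1/2})$. Under the assumptions of Theorem \ref{t3} we found the improvement exactly at this order. The global strategy gains nothing, the best single batch gains $K_1/\sqrt d$, and the best sequential strategy gains $K/\sqrt d$ with $K>K_1$. The reason for the last difference is that each answer helps to rank the pixels that remain.

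The exact coefficient relies on expansion, which spreads any macroscopic set of answers almost evenly over the neighbourhoods. On a lattice a strategy can concentrate its requests, and we do not expect (\ref{K}) to hold there. For lattices we obtained only Theorems \ref{t1} and \ref{t2}, which are informative for wide interaction windows and say little about $d=4$. The coefficient for such windows remains open, as does the size of the correction at $J=1$.

\appendix
\section*{Appendix: Cutting and diffusion}

\subsection{A comparison lemma}

Let $\mathsf K_\alpha\mu$ be the rightmost part of $\mu$ with mass $\alpha$. Fix $n$ and $\Delta=r/n$. For masses $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_n$ define
\[
\nu_0=G_s,\qquad \nu_{l+1}=G_\Delta*\mathsf K_{\alpha_{l+1}}\nu_l,\qquad V_n(\alpha)=\int z\,d\nu_n .
\]
Each $\nu_l$ is dominated by $G_{s+l\Delta}$ and depends continuously on $\alpha$ in total variation. So $V_n(\alpha)$ is bounded and continuous. For $\alpha_l=1-l\Delta$ it is the number $V_n$ in (\ref{Vn}).

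Consider any probability space with integrable variables $W^0,\dots,W^n$ and sets $B_0\supset\dots\supset B_n$ of masses $\alpha_l$. Write $[W;B]$ for the law of $W$ restricted to $B$. Define the error and the loss by
\begin{align*}
\mathcal E&=\dist([W^0;B_0],G_s)+\sum_{l<n}\dist\big([W^{l+1};B_{l+1}],\,G_\Delta*[W^l;B_{l+1}]\big),\\
\mathcal L&=\sum_{l<n}\Big(\int z\,d\,\mathsf K_{\alpha_{l+1}}[W^l;B_l]-\int_{B_{l+1}}W^l\Big).
\end{align*}
Writing $B_{l+1}$ as $B_l$ minus $B_l\setminus B_{l+1}$, we see that the $l$-th term of the sum in $\mathcal E$, call it $\mathcal E_l$, satisfies
\begin{equation}
\mathcal E_l\le\dist\big([W^{l+1};B_l],\,G_\Delta*[W^l;B_l]\big)+\int_{B_l\setminus B_{l+1}}\big(|W^{l+1}-W^l|+\sqrt\Delta\big).
\label{split}
\end{equation}

\begin{lemma}\label{l4}
$\displaystyle V_n(\alpha)-\mathcal E-\mathcal L\le\int_{B_n}W^n\le V_n(\alpha)+\mathcal E$.
\end{lemma}

\emph{Proof.} For measures of equal mass with quantile functions $Q_\mu$ and $Q_\nu$, put
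\[
\dist_+(\mu,\nu)=\int(Q_\mu-Q_\nu)_+=\sup_f\int f\,d(\mu-\nu),
\]
where $f$ is non-decreasing and $1$-Lipschitz. Both expressions equal the area between the two distribution functions on the side where $\mu$ lies to the right of $\nu$. This quantity obeys the triangle inequality and is at most $\dist$. The first expression shows that applying $\mathsf K_\alpha$ to both measures does not increase it. The second shows the same for convolution.

The measure $[W^l;B_{l+1}]$ lies stochastically to the left of $\mathsf K_{\alpha_{l+1}}[W^l;B_l]$. So $\dist_+$ from the former to the latter is zero. In the opposite order it equals the $l$-th term of $\mathcal L$. Induction on $l$ gives
\[
\dist_+([W^n;B_n],\nu_n)\le\mathcal E,\qquad \dist_+(\nu_n,[W^n;B_n])\le\mathcal E+\mathcal L .
\]
Now take $f(z)=z$. $\square$

\subsection{Properties of the value}

To prove (\ref{Vn}), apply Lemma \ref{l4} with $W^l=W_{l\Delta}$ and $B_l=\{\tau>l\Delta\}$. The first term on the right of (\ref{split}) vanishes, and the second is at most $C\Delta^{5/4}$ by H\"older's inequality. Hence $V\le V_n+Cn^{-1/4}$. Conversely, at time $l\Delta$ mark the leftmost mass $\Delta$ of the survivors, and stop it at a uniform moment of the next interval. Stop those left at time $r$ at a uniform moment of $(r,1)$. This rule has value $V_n$.

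The upper bound in (\ref{bounds}) holds because, among all events of probability $1-r$, the upper tail of $W_r$ gives the largest integral.

For the other two claims in (\ref{bounds}), fix $0<t<r$. Until time $t$ stop the particles in increasing order of $W_0$, and afterwards in increasing order of $W_t$. Let $z_t$ be the $t$-quantile of $W_0$. The survivors at time $r$ form an event $\{W_0>z_t,\ W_t>b\}$ of probability $1-r$.

Up to null sets, this event is the unique maximizer of the integral of $W_t$ among subsets of $\{W_0>z_t\}$ with that probability. The competitor $\{W_0>z_r\}$ is a different event, and its value is $\sqrt s\,I(r)$. This gives the strict lower bound.

The events $\{W_0>z_t\}$ and $\{W_t>b\}$ are positively correlated, so $P(W_t>b)\le(1-r)/(1-t)$. As $r\to1$, it follows that
\[
V(s,r)\ge(1-r)\,b\ge(1-o(1))\sqrt{s+t}\,I(r).
\]
Letting $t\to1$ proves the limit in (\ref{bounds}).

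To prove (\ref{mono}), take any admissible $\tau$, and after time $r$ stop its survivors in increasing order of $W_r$. Their law at time $r$ has density at most $(2\pi s)^{-1/2}$, so its quantile function has slope at least $\sqrt{2\pi s}$. Deleting the lowest mass $r'-r$ therefore raises their conditional mean by at least $\sqrt{2\pi s}\,(r'-r)/2$. This amount does not depend on $\tau$, and (\ref{mono}) follows.

\end{document}
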